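\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cert}{\mathsf{Certify}}

\title{The Value of a Reset in Autoregressive Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much each round of prefix resets is worth in KL-regularized
post-training with outcome rewards. The generator and the reward are black
boxes. We assume only that the likelihood ratio between the optimal policy and
the generator grows and decays at most exponentially along a continuation.
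For this class we find the exact minimax tradeoff among rollouts, adaptive
rounds, and regret. In the symmetric case, with sequence-level coverage $N$,
an $R$-round learner needs $N^{2^{R-1}/(2^R-1)+o(1)}$ rollouts: $N$ without
resets, $N^{2/3}$ after one round of resets, $N^{4/7}$ after two, and
$\sqrt N$ in the limit. The algorithm only resumes its own rollouts, while the
lower bound holds even if the generator is known. For general token-level
constraints we also solve both extremes of adaptivity. To leading order,
unrestricted prefix control lowers the optimal no-reset regret by the
logarithm of the budget, until that regret is exhausted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many methods for improving a language model return to the middle of a sampled
response and regenerate the rest \cite{Samanta,ZhouCut}. Rege \cite{Rege}
isolated this ability as \emph{prefix control} and asked how the difficulty of
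post-training divides between the base distribution and the interface to it.
That work proves an exponential separation on a family whose generator is
biased toward the rewarded response, so that the response can be decoded from
next-token samples. It leaves open what control is worth when the generator
offers no such hint, and how much of it a learner needs. The second question
matters because rollouts can run in parallel, whereas a reset must wait for
the rewards that determine where to make it.

An example suggests that one round of resets already helps. Suppose that every
token can multiply or divide the expected exponentiated reward by at most $C$,
and that the optimal policy lives on responses of total base probability
$1/N$, where $N=C^H$. Draw $N^{2/3}$ rollouts. About one of them is on track
for two thirds of the horizon. Its last third is probably wrong, but this
lowers its importance weight by at most $N^{1/3}$. Now distribute another
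$N^{2/3}$ rollouts in proportion to the weights, restarting each at the
two-thirds mark. The good prefix receives $N^{1/3}$ attempts, which is enough
to finish it. We prove that this argument extends to every instance with
bounded ratios and to every number of rounds, and that its exponents are
optimal.

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Rounds & $1$ (no reset) & $2$ & $3$ & $R$ & unrestricted\\
\midrule
Rollouts & $N$ & $N^{2/3}$ & $N^{4/7}$ & $N^{2^{R-1}/(2^R-1)}$ & $N^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Rollouts that are necessary and sufficient, up to $N^{o(1)}$, to
reach the optimal policy under symmetric two-sided coverage
(Corollary~\ref{cor:symmetric}).}
\label{tab:main}
\end{table}

There are four results. The first is a lower bound for any number $R$ of
rounds. It hides the valuable responses among $R-1$ populations of decoys, one
for each decision the learner makes about where to reset. The second is a
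splitting algorithm that meets this bound under two-sided coverage, at every
budget and every $R$. Together they give our main theorem
(Theorem~\ref{thm:main}), of which Table~\ref{tab:main} is a special case. The
third concerns finer assumptions, such as a per-token KL bound. There we use a
recursive search from the leaves toward the root to show that, with $Q$
rollouts and regret measured in units of the regularization strength,
\[
\text{regret with prefix control}
=\bigl(\text{regret without resets}-\log Q\bigr)_+ +o(H).
\]
The fourth places the other interfaces of \cite{Rege} on this scale.

Existing guarantees for reward tilting mostly fall into two groups. Methods
that use only complete rollouts pay for sequence-level coverage
\cite{CD,HuangBoN}. Methods that pay only for token-level coverage rely on a
linear model \cite{FMR} or an approximate value function
\cite{VGB,SMC,ZhuLu}. We give the learner neither aid. The cost then remains
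exponential in the horizon, and the whole improvement in the exponent is due
to access.

Section~\ref{sec:setup} defines the model. Sections~\ref{sec:barrier}
to~\ref{sec:taxonomy} present the four results in order, and the appendices
contain the proofs.

\section{Setup}
\label{sec:setup}

\subsection{Generators, rewards, and regret}

We fix a prompt and omit it from the notation. An \emph{instance} consists of
a finite vocabulary $\Sigma$, a generator with next-token distributions
$M(\cdot\mid p)$ for $p\in\Sigma^{<H}$, and an outcome reward
$r:\Sigma^H\to\mathbb R$. We write $M(u\mid p)$ for the probability of
continuing $p$ by $u$, and $M_p$ for the law of the complete response obtained
by resuming at $p$. Unless stated otherwise, prefixes have positive
probability under $M$. For $\beta>0$, the objective is
$J_\beta(\pi)=\E_\pi r-\beta\KL(\pi\|M)$. Put
\[
w(y):=e^{r(y)/\beta},\qquad W(p):=\E_{Y\sim M_p}w(Y),\qquad Z:=W(\varnothing).
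\]
The optimizer is $\pi^\star(y)=M(y)w(y)/Z$, and it satisfies
\[
\frac{\pi^\star(u\mid p)}{M(u\mid p)}=\frac{W(pu)}{W(p)},
\qquad
J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\KL(\pi\|\pi^\star).
\]

A learner interacts with the instance and outputs a response. Its policy
$\widehat\pi$ is the law of that response, as in inference-time alignment
\cite{HuangBoN}, and its \emph{regret} is $\KL(\widehat\pi\|\pi^\star)$. Our
lower bounds also apply to the expected regret of a procedure that returns an
explicit policy: sample once from that policy and use convexity of KL.

\subsection{Rounds of prefix control}

A \emph{rollout from $p$} returns a fresh $Y\sim M_p$ together with $r(Y)$. An
\emph{$R$-round learner} submits $R$ batches of rollouts. Each batch may
depend on the earlier ones, and each rollout starts at the root or at a prefix
of a response seen in an earlier batch. The first batch therefore starts at
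the root, and $R=1$ is no-reset access. We write $R=\infty$ when adaptivity is
unrestricted. A rollout takes at most $H$ queries to the oracle
$\mathsf{PrefixSample}$ of \cite{Rege}, all obeying its local-reset
discipline, and one reward query.

We prove lower bounds against a \emph{strong} $R$-round learner. It knows $M$
completely and submits $R$ batches of arbitrary responses to the reward
oracle. It can simulate an ordinary $R$-round learner with one query per
rollout.

Given a class of instances of horizon $H$, let $\Reg_R(Q)$ be the infimum,
over $R$-round learners that use at most $Q$ rollouts in total, of the
worst-case regret on the class. The learner knows the parameters of the class.
Asymptotic statements are for $H\to\infty$.

\subsection{Instance classes}

\begin{definition}
\label{def:coverage}
For $b_+,b_->0$ and $A\ge0$, the \emph{coverage class}
$\mathcal C(b_+,b_-,A)$ consists of all instances such that, whenever
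$M(pu)>0$,
\[
-b_-|u|-A\;\le\;\log\frac{\pi^\star(u\mid p)}{M(u\mid p)}\;\le\;b_+|u|+A .
\]
\end{definition}

For $A=0$, the right inequality is the usual token-level coverage assumption
\cite{FMR,SMC}. The left inequality says that no single token is fatal. Some
such condition is needed, since Theorem~\ref{thm:main} shows that the saving
in rollouts disappears as $b_-\to\infty$. The slack $A$ allows occasional
tokens to exceed the long-run rates.

The second kind of class describes each step in more detail. The \emph{token
ratio} at $p$ is the mean-one random variable
$X_p:=\pi^\star(a\mid p)/M(a\mid p)$, where $a\sim M(\cdot\mid p)$. We write
$X'\preceq X$ if $\E\varphi(X')\le\E\varphi(X)$ for all convex $\varphi$.

\begin{definition}
\label{def:token}
A \emph{token constraint} is a nonempty set $\mathcal K$ of laws of mean-one
random variables with values in some fixed interval $[e^{-B},e^B]$, $B>0$,
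such that $X'\preceq X\in\mathcal K$ implies $X'\in\mathcal K$. The class
$\mathcal T(\mathcal K)$ consists of all instances with $X_p\in\mathcal K$ at
every prefix.
\end{definition}

An interval bound on the token ratio, combined with any collection of
per-token $f$-divergence bounds, is a token constraint. Throughout,
$\psi_X(s):=\log\E X^s$, and $s^\infty:=0$ for $0<s<1$.

\section{The barrier after $R$ rounds}
\label{sec:barrier}

\begin{theorem}
\label{thm:barrier}
Let $X$ be uniform on a list $x_1,\dots,x_K$ of $K\ge2$ positive numbers with
mean one. Fix $s\in(0,1)$ and $R\in\{1,2,\dots,\infty\}$. For all $H$ and
$Q\ge1$ there is a random instance, together with an instance-dependent set
$\mathcal U$ of responses, with the following properties.
\begin{enumerate}
\item[(a)] The generator is uniform on $[K]^H$, and $X_p\preceq X$ at every
prefix.
\item[(b)] Every strong $R$-round learner with $Q$ queries outputs an element
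of $\mathcal U$ with probability $1-O(1/H)$.
\item[(c)] In every realization,
\begin{equation}
\label{eq:barrier}
\log\frac1{\pi^\star(\mathcal U)}\;\ge\;
\frac{-H\psi_X(s)-(1-s^R)\log Q}{s}-O(\log H).
\end{equation}
\end{enumerate}
In particular, the worst-case regret of every such learner obeys the lower
bound in \eqref{eq:barrier}. The implied constants depend only on the list,
$s$, and $R$.
\end{theorem}

The construction uses multiplicative cascades \cite{KP}. At every node of the
prefix tree, assign the numbers $x_1,\dots,x_K$ to the outgoing edges in a
random order, and let $\nu(y)$ be the product along the path $y$. The weight
$w=\nu$ is hard for one round, but an adaptive learner can simply resume its
best rollout. We prevent this by adding many independent cascades, each capped
at some level:
\begin{equation}
\label{eq:hard}
w=\nu+\sum_{j=1}^{R-1}\sum_{i=1}^{N_j}\min(\nu_{j,i},\lambda_j).
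\end{equation}
The cap $\lambda_j$ exceeds every value of $\nu$ that the learner is likely to
see in $j$ rounds. At that point $\nu$ cannot be told apart from the $N_j$
decoys of population $j$, so it receives only about a $1/N_j$ share of the
next batch. Capping removes most of the mass of a cascade, which lets $N_j$ be
exponentially large while the decoys remain negligible under $\pi^\star$.
Balancing these two effects produces the factor $1-s^R$.

\section{Meeting the barrier with lookahead splitting}
\label{sec:splitting}

Algorithm~\ref{alg:split} uses the end of each rollout as a forecast for its
beginning. The forecast determines how many copies of the prefix to make, and
the copies share the weight of the original. A poor forecast can therefore
waste rollouts, but it cannot bias the weighted sample.

\begin{algorithm}[t]
\caption{Lookahead splitting with width $n$ and cuts $t_1\le\dots\le t_R=H$}
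\label{alg:split}
\begin{algorithmic}[1]
\STATE Draw $n$ rollouts $Y_i$ from the root, each with weight $\omega_i=1/n$
\FOR{$j=1$ to $R-1$}
\STATE Set $S:=\sum_i\omega_iw(Y_i)$ and $n_i:=\lceil n\,\omega_iw(Y_i)/S\rceil$
\STATE Replace each $Y_i$ by $n_i$ rollouts from its first $t_j$ tokens, each
with weight $\omega_i/n_i$
\ENDFOR
\STATE Return $Y_i$ with probability proportional to $\omega_iw(Y_i)$
\end{algorithmic}
\end{algorithm}

Advancing from cut $t_j$ to cut $t_{j+1}$ costs $e^{b_+(t_{j+1}-t_j)}$ for the
new tokens and $e^{b_-(H-t_j)}$ for the error of the forecast. Forecasts
improve toward the end of the response, so the steps can lengthen
geometrically. Their ratio is $1/\theta$, where
\[
\theta:=\frac{b_+}{b_++b_-}.
\]

\begin{theorem}
\label{thm:split}
Fix $b_+,b_-,q>0$ and a finite $R$, and let $A=o(H)$. With a suitable width
and cuts, Algorithm~\ref{alg:split} uses $R$ rounds and at most $e^{qH}$
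rollouts, and its regret on every instance of $\mathcal C(b_+,b_-,A)$ is at
most
\[
\Bigl(b_--\frac{1-\theta^R}{\theta}\,q\Bigr)_+H+O(A+\log H).
\]
If the expression in parentheses is negative, the regret is $o(1)$.
\end{theorem}

This matches Theorem~\ref{thm:barrier} at $s=\theta$, which gives the main
result.

\begin{theorem}
\label{thm:main}
Fix $b_+,b_-,q>0$ and $R\in\{1,2,\dots,\infty\}$. If $A\to\infty$ and
$A=o(H)$, then on $\mathcal C(b_+,b_-,A)$,
\[
\lim_{H\to\infty}\frac{\Reg_R(e^{qH})}{H}
=\Bigl(b_--\frac{1-\theta^R}{\theta}\,q\Bigr)_+ .
\]
If $A=0$, this expression bounds the upper limit from above, and the lower
limit is at least $b_--\theta^{-1}\log2-\theta^{-1}(1-\theta^R)q$. All of
these statements also hold for strong learners.
\end{theorem}

The critical budget exponent is thus $\theta b_-/(1-\theta^R)$. It equals
$b_+$ without resets and decreases strictly with every round, toward
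$b_+b_-/(b_++b_-)$. Taking $\theta=1/2$ in Theorems~\ref{thm:split}
and~\ref{thm:main} gives Table~\ref{tab:main}.

\begin{corollary}
\label{cor:symmetric}
Let $b_+=b_-=\log C$ and $N=C^H$, with $A\to\infty$ and $A=o(H)$. Put
$e_R=2^{R-1}/(2^R-1)$ and $e_\infty=1/2$. For every $\varepsilon\in(0,1/2)$,
an $R$-round learner can reach regret $o(1)$ with $N^{e_R+\varepsilon}$
rollouts, whereas $N^{e_R-\varepsilon}$ rollouts force worst-case regret
$\Omega(H)$. For $A=0$ and $C>4$, the same holds with $N$ replaced by
$(C/4)^H$ in the lower bound.
\end{corollary}

\section{Unrestricted control subtracts the log budget}
\label{sec:general}

We next ask what happens when more is known about each step than a pair of
rates. For a token constraint $\mathcal K$, define
\[
F_R(q):=\sup_{X\in\mathcal K}\ \sup_{0<s<1}
\Bigl(\frac{-\psi_X(s)-(1-s^R)q}{s}\Bigr)_+ .
\]
The function $F_1$ is the worst case over $\mathcal K$ of Hoeffding's exponent
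from hypothesis testing \cite{Hoeffding}. The definition gives
$F_\infty(q)=(F_1(q)-q)_+$.

\begin{theorem}
\label{thm:general}
Fix a token constraint $\mathcal K$ and $q>0$. On $\mathcal T(\mathcal K)$, we
have $\liminf_H\Reg_R(e^{qH})/H\ge F_R(q)$ for every $R$. At both extremes
this bound is attained:
\[
\lim_{H\to\infty}\frac{\Reg_1(e^{qH})}{H}=F_1(q),
\qquad
\lim_{H\to\infty}\frac{\Reg_\infty(e^{qH})}{H}=\bigl(F_1(q)-q\bigr)_+ .
\]
The same holds for strong learners.
\end{theorem}

Until the regret reaches zero, then, the gain from control does not depend on
$\mathcal K$. The two curves vanish at the largest per-token KL divergence
$\kappa=\sup_X\E X\log X$ and at the largest Chernoff information
$\chi=\sup_{X,s}(-\psi_X(s))$, respectively. If $\mathcal K$ only requires
$X\in[1/C,C]$, the law on the two endpoints is extremal, and
\[
\kappa=\frac{C-1}{C+1}\log C,\qquad \chi=\log\frac{C+1}{2\sqrt C}.
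\]
The ratio $\kappa/\chi$ tends to $2$ as $C\to\infty$, in agreement with
Corollary~\ref{cor:symmetric}, and to $4$ as $C\to1$.

The upper bound for $R=\infty$ needs a different algorithm. Below any prefix,
a random tree that widens by $e^q$ per token is likely to contain a path on
which $\log W$ falls at rate at most $F_\infty(q)$. A valuable prefix
therefore leaves a trail to the leaves, where values can be observed.
Algorithm~\ref{alg:certify} follows such trails backward and checks each
ancestor recursively. Decoys could make the trails too numerous to follow. In
that case, however, the nodes already checked carry enough mass to serve as
the answer, and the search stops.

A \emph{skeleton} below $v$ is a tree with $n_t$ nodes at level $t$. Its root
is labeled $v$. Each node at level $t-1$ has $n_t/n_{t-1}$ children, whose
labels extend its own by independent next-token samples. The parameters are
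\begin{gather*}
\Delta=3B\sqrt H,\qquad I=\lceil9\log H\rceil,\qquad D_0=32He^{\Delta},\\
k=1+\bigl\lceil q^{-1}\log(4IHD_0e^\Delta)\bigr\rceil,\qquad
N_0=\lfloor2e^{Bk}\rfloor .
\end{gather*}
Set $n_0=c_0=1$. For $t\ge1$, let $n_t$ be the least power of two that is at
least $16He^{\Delta+qt}$, and let $c_t=\lceil e^\Delta\rceil n_t$.

\begin{algorithm}[t]
\caption{$\Cert(p,\tau)$, which returns a response or fails}
\label{alg:certify}
\begin{algorithmic}[1]
\STATE If $|p|=H$, return $p$ when $w(p)\ge\tau$, and fail otherwise
\STATE Set $d:=\max(H-|p|-k,0)$
\FOR{each of $I$ independent trials}
\STATE Sample independent extensions $v_1,\dots,v_{N_0}$ of $p$ to length $H-d$
\STATE Grow a skeleton of depth $d$ below each $v_i$, and activate all nodes
at level $d$
\FOR{$t=d$ down to $0$}
\STATE Call $\Cert(v,\tau_{i,t})$ for each $i$ and each active level-$t$ node
$v$ of skeleton $i$, where $\tau_{i,0}=i\tau/2$ and
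$\tau_{i,t}=e^{-\Delta}i\tau/2$ for $t\ge1$
\STATE If at least $c_t$ of these calls succeed, return the response of a
uniformly random successful call
\STATE Otherwise activate the parents of the successful nodes
\ENDFOR
\ENDFOR
\STATE Fail
\end{algorithmic}
\end{algorithm}

The learner calls $\Cert(\varnothing,\tau)$ on a decreasing grid of thresholds
and outputs the first response returned. It uses $e^{qH+O(\sqrt H)}$ queries
and has regret at most $F_\infty(q)H+O(\sqrt H\log H)$.

\section{Implications for the access taxonomy}
\label{sec:taxonomy}

Our upper bounds use samples only, and our lower bounds allow the generator to
be known. Logits therefore do not improve the exact rates above when the
rounds of reward feedback are held fixed.

Three other interfaces appear in \cite{Rege}. The oracle $\mathsf{PathFull}$
returns a root-start rollout with all next-token distributions along it, and
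it simulates every no-reset interface. The oracle $\mathsf{SeqScore}$ returns
$\log M(y)$ for a chosen response $y$. The oracle $\mathsf{PrefixTop}$ returns
the most likely token at a chosen prefix, or $\bot$ if there is a tie. The last
two let the learner choose where to look, yet in the worst case they provide
none of the value of a reset.

\begin{theorem}
\label{thm:interfaces}
Consider a class $\mathcal T(\mathcal K)$, or a class $\mathcal C(b_+,b_-,A)$
with $A\to\infty$ and $A=o(H)$. Suppose that the learner knows the reward and
makes at most $e^{qH}$ fully adaptive queries to $\mathsf{PathFull}$,
$\mathsf{SeqScore}$, and $\mathsf{PrefixTop}$. Its minimax regret is
$\Reg_1(e^{qH})+o(H)$.
\end{theorem}

The instances used for this theorem have a vocabulary that is exponential in
$H$, and the clause about $\mathsf{PrefixTop}$ uses the convention on ties.
Neither feature is needed when the learner has only no-reset queries.

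\section{Related work}
\label{sec:related}

The closest work is that of Rege \cite{Rege}, from which we take the access
models and the question. Foster, Mhammedi, and Rohatgi \cite{FMR} prove that
sequence-level coverage lower-bounds sampling cost, and replace it by
token-level coverage using resets and a linear representation.
Theorem~\ref{thm:main} determines how much of that improvement survives
without the representation. Backtracking \cite{VGB} and sequential Monte Carlo
\cite{SMC,ZhuLu} run in polynomial time given a sufficiently accurate value
function. Zhu and Lu \cite{ZhuLu} also prove exponential lower bounds, with
ratio assumptions on the supplied value model rather than on $W$. Other
analyses of resets or on-policy sampling assume a credit-assignment oracle
\cite{Samanta}, a structured reasoning tree \cite{ZhouCut}, or a hierarchical
reward \cite{NS}. To our knowledge, no earlier work gives a tight tradeoff
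between rounds of resets and rollouts for black-box reward tilting.

The one-round case is the baseline and is close to known results.
Algorithm~\ref{alg:split} is then soft best-of-$n$ \cite{Verdun}. Its threshold
$\kappa$ reflects the sample-size law of Chatterjee and Diaconis \cite{CD}, and
Yang et al.\ \cite{Yang} analyze best-of-$n$ by large deviations for
memoryless models.

Several tools are borrowed. Splitting goes back to Kahn and Harris \cite{KH},
and pilot rollouts are a standard form of lookahead in sequential Monte Carlo
\cite{LCL}. What is new in Section~\ref{sec:splitting} is the schedule and its
optimality. Skeletons are a form of sparse sampling \cite{KMN}, the thresholds
proportional to $i$ follow the idea of priority sampling \cite{DLT}, and the
crossing argument in Lemma~\ref{lem:closure} is the classical one for Lorenz
curves \cite{Fellman}. The exponents $e_R$ also arise in the regret of batched
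bandits \cite{PRCS,GHRZ}, from a similar recursion in a different problem.
Search and sampling on cascades have been studied when the labels of internal
nodes are visible \cite{Pemantle,HM}. In \eqref{eq:hard} the learner sees only
a sum of cascades, and only at the leaves.

\section{Conclusion}
\label{sec:conclusion}

Prefix control helps even when the generator gives no hint about the reward,
and its worst-case value can be computed. Up to lower-order terms, with $Q$
rollouts it removes $\log Q$ units of regret, or all of the regret if less
remains. Under two-sided coverage, $R$ rounds remove up to
$(1-\theta^{R-1})\log Q$, so the first resets matter most. One case is left
open: for a general token constraint and $1<R<\infty$, we prove the lower
bound $F_R$ but do not claim that it is attained.

\appendix

\section{Proofs for Section~\ref{sec:barrier}}
\label{app:barrier}

\subsection{Cascades}

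Let $M$ be uniform on $[K]^H$. A \emph{cascade} is defined from independent
uniform permutations $(\sigma_p)_{p\in[K]^{<H}}$ of $[K]$ by
$\nu(\varnothing)=1$ and $\nu(pa)=\nu(p)x_{\sigma_p(a)}$. For every fixed
choice of permutations, the factors along a uniformly random path are
independent copies of $X$. The same is true along a fixed path when the
permutations are random. We specify an instance by its weight $w$, with
$r=\beta\log w$.

\begin{lemma}
\label{lem:closure}
Let $w=\sum_ig_i(\nu_i)$ be a finite sum, where each $\nu_i$ is a cascade and
each $g_i:(0,\infty)\to(0,\infty)$ is nondecreasing with $g_i(z)/z$
nonincreasing. Then $X_p\preceq X$ at every prefix, in every realization.
\end{lemma}

\begin{proof}
First let $w=g(\nu)$. For $|p|=t$ we have $W(p)=G_t(\nu(p))$, where
$G_t(z)=\E g(zX_1\cdots X_{H-t})$ for independent copies $X_i$ of $X$. Both
monotonicity properties pass from $g$ to $G_t$. Hence $X_p$ has the law of
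$f(X)$, where $f(x)=G_{t+1}(\nu(p)x)/G_t(\nu(p))$ is nondecreasing, $f(x)/x$
is nonincreasing, and $\E f(X)=\E X$.

Let $x_*$ be the least value of $X$ with $f(x_*)\le x_*$. Then $X-f(X)$ is
negative when $X<x_*$ and nonnegative otherwise. For a convex $\varphi$ with
right derivative $\varphi'$, it follows that
\[
\varphi(X)-\varphi(f(X))\ge\varphi'(f(X))\,(X-f(X))
\ge\varphi'(f(x_*))\,(X-f(X)).
\]
The right side has mean zero, so $f(X)\preceq X$.

For a sum, let $W_i$ be the value function of the $i$th summand. The token
ratio of $w$ at $p$ is the convex combination of the summands' ratios with
coefficients $W_i(p)/W(p)$. Convexity of $\varphi$ completes the proof.
\end{proof}

The functions $z$, $\min(z,\lambda)$, and $\max(z,\lambda)$ satisfy the
hypothesis, which proves part (a) of Theorem~\ref{thm:barrier} for both
constructions below. Put
\[
\zeta:=e^{H\psi_X(s)},\qquad
\Phi(p):=\nu(p)^se^{(H-|p|)\psi_X(s)},\qquad
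c:=\max_ax_a^s\big/\E X^s\ge1 .
\]
Along a fixed path, $\Phi$ is a nonnegative martingale. It starts at $\zeta$,
ends at $\nu(y)^s$, and grows by a factor of at most $c$ per step. Also, in
every realization,
\begin{equation}
\label{eq:mass}
\E_M\nu=1,\qquad
\E_M\min(\nu,\lambda)\le\lambda^{1-s}\,\E_M\nu^s=\lambda^{1-s}\zeta .
\end{equation}

\subsection{Unrestricted rounds}

For $R=\infty$, define $m$ by $m^s=H(Q+1)\zeta$. Take $w=\max(\nu,m)$ and
$\mathcal U=\{y:\nu(y)\le m\}$. Since $Z\ge1$, we have
$\pi^\star(\mathcal U)\le m$, which is (c).

Run the learner against the constant weight $m$. Its queries and its output
are then independent of $\nu$. By Markov's inequality, each has $\nu>m$ with
probability at most $\zeta/m^s$. So with probability at least $1-1/H$ all of
them lie in $\mathcal U$. On that event the run against $w$ is identical,
which proves (b).

\subsection{Finitely many rounds}

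\paragraph{Parameters.}
Let $G=2+(H+1)\log K$ and $\bar Q=cGHQ$. Define
\[
\gamma:=\bar Q^{\,s^R},\qquad
m:=(\bar Q\zeta/\gamma)^{1/s},\qquad
\lambda_j:=m\,\gamma^{(s^{-j}-1)/(1-s)},\qquad
N_j:=\Bigl\lfloor\frac{m}{\lambda_j^{1-s}\zeta}\Bigr\rfloor .
\]
Then $m=\lambda_0\le\lambda_1\le\dots\le\lambda_R$, and substitution gives
\begin{equation}
\label{eq:params}
\lambda_{j+1}^s=\bar Q\zeta\,\frac{\lambda_j}{m},\qquad
\frac{\lambda_j^s}{N_j+1}\le\zeta\,\frac{\lambda_j}{m},\qquad
\lambda_R^{1-s}\zeta=m .
\end{equation}
Let $w$ be given by \eqref{eq:hard}, with all cascades independent. Set
$\lambda_*=(cH)^{1/s}\lambda_R$ and $\mathcal U=\{y:\nu(y)\le\lambda_*\}$. By
$Z\ge1$, \eqref{eq:mass}, and \eqref{eq:params},
\[
\pi^\star(\mathcal U)\le\lambda_*^{1-s}\zeta+\sum_{j<R}N_j\lambda_j^{1-s}\zeta
\le R\,(cH)^{1/s}\,m .
\]
Since $s\log m=H\psi_X(s)+(1-s^R)\log\bar Q$, this proves (c).

\paragraph{Leaving the explored tree.}
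After round $j$, call a node \emph{visited} if it is the root or a prefix of a
queried response. Let $\mathcal G_j$ be generated by the learner's random
seed, the visited set, and the permutations of all cascades at visited nodes.
A reply depends only on permutations along the queried path. Thus, given
$\mathcal G_j$, the permutations at unvisited nodes are still independent and
uniform, while the learner's next queries, or its output, are determined.

Let $y$ be such a response, and let $p_y$ be its longest visited prefix. One
step below $p_y$, the potential is at most $c\Phi(p_y)$. From there on it is
conditionally a nonnegative martingale. The maximal inequality gives
\begin{equation}
\label{eq:fresh}
\Pr\bigl(\Phi(y_{\le t})>\lambda^s\text{ for some }t>|p_y|
\bigm|\mathcal G_j\bigr)\le c\,\Phi(p_y)/\lambda^s .
\end{equation}
This holds for each cascade. It also holds for the modified weight $w'$ below.

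\paragraph{Progress in one round.}
Let $E_j$ be the event that the potential of $\nu$ is at most $\lambda_j^s$ at
every node visited after round $j$. The first batch is independent of $\nu$,
so $\Pr(E_1^c)\le Q\zeta/\lambda_1^s=Q/\bar Q\le1/H$. We claim that
\begin{equation}
\label{eq:step}
\Pr(E_j\setminus E_{j+1})\le1/H\qquad\text{for }1\le j<R .
\end{equation}

Fix $j$, and obtain $w'$ from $w$ by replacing the summand $\nu$ with
$\min(\nu,\lambda_j)$. Run the learner on $w'$ with the same seed. On $E_j$,
every response queried in the first $j$ rounds of the original run has
$\nu\le\lambda_j$. By induction on the round, the two runs then receive the
same replies through round $j$ and make the same queries through round $j+1$.

We now work in the run on $w'$. Write $\nu_{j,0}:=\nu$, and let $\Phi_i$ be
the potential of $\nu_{j,i}$ for $0\le i\le N_j$. Let $\mathcal E_i$ be the
event that $\Phi_i\le\lambda_j^s$ at all nodes visited after round $j$, but
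$\Phi_i>\lambda_{j+1}^s$ at some prefix of a query in round $j+1$. The coupling
shows that $E_j\setminus E_{j+1}\subseteq\mathcal E_0$.

These $N_j+1$ cascades are independent and identically distributed, and $w'$
is symmetric in them. The learner sees only $w'$, so all the events
$\mathcal E_i$ have the same probability. The first condition in
$\mathcal E_i$ is $\mathcal G_j$-measurable. It forces
$\Phi_i(p_y)\le\lambda_j^s$ and places the exceedance at an unvisited node.
Summing \eqref{eq:fresh} over $i$ and over the at most $Q$ new queries gives
\begin{equation}
\label{eq:exchange}
(N_j+1)\Pr(\mathcal E_0)\le\frac{cQ}{\lambda_{j+1}^s}\,\E\Lambda,
\qquad
\Lambda:=\max_{p}\sum_{i=0}^{N_j}\min\bigl(\Phi_i(p),\lambda_j^s\bigr),
\end{equation}
where the maximum is over all nodes of the tree.

It remains to show that no node is promising for many cascades at once. For
fixed $p$, the variables $\xi_i=\min(\Phi_i(p)/\lambda_j^s,1)$ are
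independent, lie in $[0,1]$, and have mean at most $\zeta/\lambda_j^s$. Since
$e^\xi\le1+2\xi$ on $[0,1]$,
\[
\E\exp\Bigl(\sum_i\xi_i\Bigr)\le\exp\bigl(2(N_j+1)\zeta/\lambda_j^s\bigr).
\]
There are at most $K^{H+1}$ nodes. Bounding the maximum of the exponentials by
their sum and applying Jensen's inequality yields
\[
\E\Lambda\le\lambda_j^s(H+1)\log K+2(N_j+1)\zeta .
\]
By \eqref{eq:params} and $\lambda_j\ge m$, we get
$\E\Lambda/(N_j+1)\le G\zeta\lambda_j/m=G\lambda_{j+1}^s/\bar Q$. Inserting
this in \eqref{eq:exchange} gives $\Pr(\mathcal E_0)\le cQG/\bar Q=1/H$, which
proves \eqref{eq:step}.

\paragraph{The output.}
We have shown that $\Pr(E_R^c)\le R/H$. On $E_R$, inequality \eqref{eq:fresh}
shows that the output has $\nu>\lambda_*$ with conditional probability at most
$c\lambda_R^s/\lambda_*^s=1/H$. This proves (b).

\subsection{From the set to regret}

In either construction, (b) implies that some realization has
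$\widehat\pi(\mathcal U)\ge1-O(1/H)$. Data processing gives
\begin{equation}
\label{eq:dpi}
\KL(\widehat\pi\|\pi^\star)\ge
\widehat\pi(\mathcal U)\log\frac1{\pi^\star(\mathcal U)}-\log2 .
\end{equation}
The bound in (c) is at most $O(H)$, so the factor $1-O(1/H)$ costs only
$O(1)$. This completes the proof of Theorem~\ref{thm:barrier}.\qed

\paragraph{General laws.}
Let $X$ have mean one and take values in a compact subinterval of
$(0,\infty)$. Average its quantile function over $K$ equal intervals to obtain
a list, and let $X^{(K)}$ be uniform on that list. Jensen's inequality gives
$X^{(K)}\preceq X$. Under the quantile coupling, $\E|X^{(K)}-X|=O(1/K)$, so
$\psi_{X^{(K)}}(s)\to\psi_X(s)$. Theorem~\ref{thm:barrier} therefore applies to
any such $X$, with an arbitrarily small loss in the coefficient of $H$.

\section{Proofs for Section~\ref{sec:splitting}}
\label{app:splitting}

\subsection{From a density bound to regret}

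All of our upper bounds end with the following lemma. Let $h_2$ denote binary
entropy.

\begin{lemma}
\label{lem:density}
Suppose that $M\le e^b\pi^\star$ pointwise, and that a learner builds its
output token by token from at most $T$ next-token samples. Suppose that an
event $E$ has probability at least $1-\delta\ge1/2$ and satisfies
$\Pr(E,\ \mathrm{output}=y)\le e^D\pi^\star(y)$ for all $y$, where $D\ge0$.
Then the regret is at most $D+\delta(H\log T+b)+h_2(\delta)$.
\end{lemma}

\begin{proof}
If the output is $y$, there are indices $i_1<\dots<i_H$ such that sample $i_t$
was requested at $y_{<t}$ and returned $y_t$. For fixed indices this has
probability at most $M(y)$. Hence $\widehat\pi\le T^He^b\pi^\star$.

Let $\delta'=\Pr(E^c)$. The output laws conditioned on $E$ and on $E^c$ have
densities with respect to $\pi^\star$ of at most $e^D/(1-\delta')$ and
$T^He^b/\delta'$, respectively. Convexity of KL bounds the regret by
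$(1-\delta')D+\delta'(H\log T+b)+h_2(\delta')$.
\end{proof}

We always apply the lemma with $b=O(H)$, $\log T=O(H)$, and
$\delta=O(H^{-3})$. The regret is then at most $D+o(1)$.

\subsection{Analysis of lookahead splitting}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Take $n=\lfloor e^{qH}/R^2\rfloor$. Each round has at most $n$ more rollouts
than the previous one, so the total is at most $R^2n$. Let $\eta=H^{-3}$ and
\[
L:=\log n-2A-b_+-3\log(1/\eta),\qquad
h_j:=\frac{L}{b_-}\bigl(1-\theta^{R-j}\bigr),\qquad
t_j:=\max\bigl(0,H-\lfloor h_j\rfloor\bigr)
\]
for $1\le j\le R$. Here $L=qH-O(A+\log H)$ is positive for large $H$. The
identity $b_-h_j+b_+(h_j-h_{j+1})=L$ gives
\begin{equation}
\label{eq:schedule}
b_-(H-t_j)+b_+(t_{j+1}-t_j)\le L+b_+ .
\end{equation}

\emph{The weighted sample is unbiased.} In every round,
\begin{equation}
\label{eq:unbiased}
\E\sum_i\omega_i\one\{Y_i=y\}=M(y).
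\end{equation}
This is clear in round one. Given round $j$, the replacements of $Y_i$ have
total weight $\omega_i$, and each is a rollout from its length-$t_j$ prefix. By
induction, the expected total weight with prefix $y_{\le t_j}$ is
$M(y_{\le t_j})$. Multiplying by the probability of the rest of $y$ gives
\eqref{eq:unbiased} for round $j+1$.

\emph{Value is preserved between cuts.} In round $j$, let $p_i$ be the
length-$t_j$ prefix of $Y_i$, and put
\[
Z_j:=\sum_i\omega_iW(p_i),\qquad S_j:=\sum_i\omega_iw(Y_i).
\]
Let $\mathcal F_j$ contain the earlier rounds and these prefixes. The tokens
after position $t_j$ are fresh, so $\E[S_j\mid\mathcal F_j]=Z_j$.

Condition on all of round $j<R$. Then $Z_{j+1}$ is a sum of independent terms
and has mean $Z_j$. For a sampled continuation $u$ of length $t_{j+1}-t_j$, the
ratio $W(p_iu)/W(p_i)$ has mean one and is at most $e^{A+b_+|u|}$. Its second
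moment obeys the same bound. The lower inequality in
Definition~\ref{def:coverage} gives
\[
n_i\ge n\,\omega_iW(p_i)\,e^{-A-b_-(H-t_j)}/S_j .
\]
By \eqref{eq:schedule}, the conditional variance of $Z_{j+1}$ is therefore at
most
\[
\sum_i\frac{\omega_i^2W(p_i)^2}{n_i}\,e^{A+b_+(t_{j+1}-t_j)}
\le\frac{e^{2A+L+b_+}}{n}\,S_jZ_j=\eta^3S_jZ_j .
\]
Thus $\E[(Z_{j+1}-Z_j)^2\mid\mathcal F_j]\le\eta^3Z_j^2$. By Chebyshev's
inequality, $Z_{j+1}\ge(1-\eta)Z_j$ except with probability $\eta$.

\emph{The first round.} Let $t_0=\min(t_1,\lceil L/b_+\rceil)$, and let $Z_0$
be the average of $W$ over the length-$t_0$ prefixes of the first batch. It has
mean $Z$ and variance at most $e^{A+L+b_+}Z^2/n\le\eta^3Z^2$. So
$Z_0\ge(1-\eta)Z$ except with probability $\eta$.

Deterministically, $Z_1\ge e^{-D}Z_0$, where $D=0$ if $t_0=t_1$ and
$D=A+b_-(t_1-t_0)$ otherwise. In the latter case,
\begin{equation}
\label{eq:loss}
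0<b_-(t_1-t_0)\le b_-\Bigl(H+1-h_1-\frac L{b_+}\Bigr)
=b_-(H+1)-\frac{1-\theta^R}{\theta}\,L .
\end{equation}

\emph{The output.} The event $E=\{Z_R\ge(1-\eta)^Re^{-D}Z\}$ has probability at
least $1-R\eta$. Since $t_R=H$, the last line of the algorithm selects $Y_i$
with probability $\omega_iw(Y_i)/Z_R$. By \eqref{eq:unbiased},
\[
\Pr(E,\ \mathrm{output}=y)\le\frac{M(y)w(y)}{(1-\eta)^Re^{-D}Z}
=(1-\eta)^{-R}e^D\pi^\star(y).
\]
Lemma~\ref{lem:density} bounds the regret by $D+o(1)$, and \eqref{eq:loss}
gives the stated bound. If $b_-<(1-\theta^R)q/\theta$, the right side of
\eqref{eq:loss} is eventually negative. Then $t_0=t_1$ and $D=0$.
\end{proof}

\subsection{The matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:split} gives the upper bounds for finite $R$. Letting $R$ grow
gives them for $R=\infty$.

For the lower bounds, fix an integer $\ell\ge1$, and let $X$ be the mean-one
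variable with values $e^{\ell b_+}$ and $e^{-\ell b_-}$. The larger value has
probability at most $e^{-\ell b_+}$. Since $(1-\theta)b_+=\theta b_-$,
\[
\E X^\theta\le e^{-(1-\theta)\ell b_+}+e^{-\theta\ell b_-}
=2e^{-\theta\ell b_-}.
\]
Apply Theorem~\ref{thm:barrier} with $s=\theta$ and horizon
$\lfloor H/\ell\rfloor$, discretizing $X$ as in Appendix~\ref{app:barrier}.
Place its tokens at positions $\ell,2\ell,\dots$, and let the generator emit a
fixed token at all other positions. Responses of probability zero get reward
zero. This padding changes neither the learner's information nor
$\pi^\star(\mathcal U)$.

The token ratios equal one at the padding positions. At the other positions
they lie in $[e^{-\ell b_-},e^{\ell b_+}]$, because they are $\preceq X$. A
segment $u$ contains at most $|u|/\ell+1$ of those positions. So the instance
belongs to $\mathcal C(b_+,b_-,A)$ when $A\ge\ell\max(b_+,b_-)$, and also when
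$\ell=1$ and $A=0$. In these cases, even for strong learners,
\[
\liminf_{H\to\infty}\frac{\Reg_R(e^{qH})}{H}
\ge b_--\frac{\log2}{\theta\ell}-\frac{1-\theta^R}{\theta}\,q .
\]
Take $\ell=1$ if $A=0$. If $A\to\infty$, let $\ell\to\infty$ and use that
regret is nonnegative.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}
\label{app:general}

The lower bounds in Theorem~\ref{thm:general} follow from
Theorem~\ref{thm:barrier} and its extension to general laws, because
$\mathcal K$ is closed downward under $\preceq$. For the upper bounds, it
suffices to reach regret $F_R(q)H+o(H)$ with $e^{qH+o(H)}$ rollouts for each
$q>0$. Indeed, $F_R$ is convex and bounded by $B$, so it is continuous on
$(0,\infty)$, and we may decrease $q$ slightly to meet the exact budget. Fix an
instance in $\mathcal T(\mathcal K)$. Implied constants depend only on $B$ and
$q$.

\subsection{An intermediate policy}

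The following policy is used only in the analysis.

\begin{lemma}
\label{lem:tilt}
For every prefix $v$ there are a law $\mu$ on its complete continuations and a
set $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ such that, for all
$u\in\mathcal G$ and all $t$,
\[
\frac{\mu(u_{\le t})}{M(u_{\le t}\mid v)}\le e^{qt+\Delta},\qquad
\frac{W(v)}{W(vu_{\le t})}\le e^{F_\infty(q)t+\Delta},\qquad
\frac{\mu(u_{\le t})}{\pi^\star(u_{\le t}\mid v)}\le e^{F_1(q)t+\Delta}.
\]
\end{lemma}

\begin{proof}
At a prefix $p$, write $X=X_p$ and $\psi=\psi_X$. For $s\in[0,1]$, consider the
next-token law $\mu_s(a)=M(a\mid p)X(a)^se^{-\psi(s)}$. Its KL divergence from
$M(\cdot\mid p)$ is $s\psi'(s)-\psi(s)$, which is continuous in $s$ and vanishes
at zero.

If this divergence is at most $q$ at $s=1$, choose
$\mu_1=\pi^\star(\cdot\mid p)$, for which $\E_{\mu_1}\log X\ge0$. Otherwise
choose $s\in(0,1)$ at which the divergence equals $q$. Then
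\begin{align*}
-\E_{\mu_s}\log X&=-\psi'(s)=\frac{-\psi(s)-q}{s}\le F_\infty(q),\\
\KL\bigl(\mu_s\|\pi^\star(\cdot\mid p)\bigr)&=q-\psi'(s)
=\frac{-\psi(s)-(1-s)q}{s}\le F_1(q).
\end{align*}

Let $\mu$ follow these choices at every step. The logarithms of the three
ratios in the lemma are sums whose increments have conditional means at most
$q$, $F_\infty(q)$, and $F_1(q)$. Each increment is affine in $\log X$ with
slope in $[-1,1]$, so its conditional variance is at most $B^2$. By
Kolmogorov's inequality for martingales, each centered sum ever exceeds
$\Delta=3B\sqrt H$ with probability at most $1/9$. A union bound finishes the
proof.
\end{proof}

\subsection{One round}

Run Algorithm~\ref{alg:split} with $R=1$ and
$n=\lceil16H^3e^{qH+\Delta}\rceil$. Apply Lemma~\ref{lem:tilt} at the root, and
let $f=(\mu/M)\one_{\mathcal G}$. Under $M$, the function $f$ has mean at least
$1/2$ and second moment at most $e^{qH+\Delta}$. Its average over the $n$
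rollouts is therefore at least $1/4$, except with probability $H^{-3}$.

The third bound of the lemma gives $w/Z\ge e^{-F_1(q)H-\Delta}f$. On the same
event, then, $\frac1n\sum_iw(Y_i)\ge\frac14Ze^{-F_1(q)H-\Delta}$. The
probability that this event occurs and the output is $y$ is at most
$4e^{F_1(q)H+\Delta}\pi^\star(y)$. By Lemma~\ref{lem:density}, the regret is at
most $F_1(q)H+O(\sqrt H)$.

\subsection{Trails in a skeleton}

Define the discounted value $V(p):=W(p)e^{-F_\infty(q)(H-|p|)}$. It equals $w$
at complete responses.

\begin{lemma}
\label{lem:skeleton}
With probability at least $3/4$, a skeleton of depth $d=H-|v|$ below $v$
contains a root-to-leaf path all of whose labels $v'$ satisfy
$V(v')\ge e^{-\Delta}V(v)$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise take $\mu$ and $\mathcal G$ from
Lemma~\ref{lem:tilt}. By its second bound, it suffices to find a leaf whose
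continuation lies in $\mathcal G$. Let
$\rho_t(u)=\mu(u_{\le t})/M(u_{\le t}\mid v)$ and
$f=\rho_d\one_{\mathcal G}$. Let $\bar f$ be the average of $f$ over the
leaves, so that $\E\bar f=\mu(\mathcal G)\ge1/2$.

Two leaves whose last common ancestor is the root are independent. If that
ancestor is at level $t\ge1$, they are conditionally independent given its
label. The first bound of Lemma~\ref{lem:tilt} gives
$\E_M[f\mid u_{\le t}]\le\rho_t\one\{\rho_t\le e^{qt+\Delta}\}$. Since
$\E_M\rho_t=1$, the expected product of their two values of $f$ is at most
$e^{qt+\Delta}$. Such pairs make up at most a fraction $1/n_t$ of all ordered
pairs, with identical leaves counted at $t=d$. Therefore
\[
\operatorname{Var}\bar f\le\sum_{t=1}^de^{qt+\Delta}/n_t\le1/16,
\]
and Chebyshev's inequality gives $\Pr(\bar f=0)\le1/4$.
\end{proof}

\subsection{The backward search}

\begin{lemma}
\label{lem:certify}
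Let $H\ge2$, $\Gamma=2IH(1+\log N_0)$, and $T_0=4IN_0HD_0$. A call
$\Cert(p,\tau)$ at height $h=H-|p|$ has the following properties.
\begin{enumerate}
\item[(a)] It returns any given $y$ with probability at most
$\Gamma^{\lceil h/k\rceil}M_p(y)w(y)/\tau$.
\item[(b)] If $V(p)\ge\tau$, it fails with probability at most $H^{-3}$.
\item[(c)] It always makes at most $T_0e^{qh}$ next-token and reward queries.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $h$. All three claims are immediate for $h=0$. For (a) and
(b), attach to every skeleton node an independent outcome of its recursive
call, whether or not the algorithm makes that call.

(a) Every skeleton node has height at most $d$, and
$\lceil d/k\rceil=\lceil h/k\rceil-1$. The label of a fixed level-$t$ node of
skeleton $i$ is distributed as an extension of $p$ under $M$. Averaging the
inductive bound over this label shows that its call returns $y$ with
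probability at most
$\Gamma^{\lceil h/k\rceil-1}M_p(y)w(y)/\tau_{i,t}$.

Given all outcomes, a trial selects any particular level-$t$ node with
probability at most $1/c_t$. Each skeleton has $n_t$ such nodes, and
$n_t/(c_t\tau_{i,t})\le2/(i\tau)$ for every $t\ge0$. Summing over $i\le N_0$,
the $d+1\le H$ levels, and the $I$ trials proves (a).

(b) The ratios $\xi_i=W(v_i)/W(p)$ are independent and identically
distributed. They have mean one and are at most $e^{Bk}$. Hence
\[
\sum_{i=1}^{N_0}\Pr(2\xi_i\ge i)=\E\lfloor2\xi_1\rfloor\ge1 .
\]
So with probability at least $1-1/e$, some index has $2\xi_i\ge i$. The first
such index satisfies $V(v_i)\ge\xi_iV(p)\ge\tau_{i,0}$.

By Lemma~\ref{lem:skeleton}, with conditional probability at least $3/4$, its
skeleton contains a path on which $V$ meets the threshold of every node. Fix
the first such path. By induction, all of its at most $H$ calls succeed with
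probability at least $1-H^{-2}\ge3/4$. In that case the trial either returns
early or follows the path up to level zero, where one success meets the quota
$c_0=1$. A trial thus succeeds with probability at least
$(1-1/e)\cdot9/16>1/3$. All $I$ trials fail with probability at most
$e^{-I/3}\le H^{-3}$.

(c) We have $n_t\le D_0e^{qt}$ and $c_t\le2e^\Delta D_0e^{qt}$. In one trial,
sampling the $v_i$, growing the skeletons, and testing their leaves cost at
most $2N_0HD_0e^{qh}$ queries.

Further calls occur only if $d=h-k\ge1$. A level $t<d$ is reached only when
fewer than $c_{t+1}$ calls succeeded at level $t+1$, so it has fewer than
$c_{t+1}$ active nodes. By induction these calls cost at most
\[
\sum_{t<d}c_{t+1}T_0e^{q(d-t)}
\le2He^\Delta D_0e^{q(1-k)}\,T_0e^{qh}\le\frac{T_0e^{qh}}{2I},
\]
where the last step is the definition of $k$. Over $I$ trials, each of the two
contributions is at most $T_0e^{qh}/2$.
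\end{proof}

\subsection{Choosing the threshold}

The learner first draws one rollout $Y_0$. The bound on token ratios gives
$|\log w(Y_0)-\log Z|\le BH$. It then calls $\Cert(\varnothing,e^j)$, with
fresh randomness, for the integers $j$ from $\lfloor\log w(Y_0)+BH\rfloor$ down
to $\lfloor\log w(Y_0)-2BH\rfloor$. It outputs the first response returned, or
$Y_0$ if every call fails.

Since $0\le F_\infty(q)\le B$, this range contains
$j_*=\lfloor\log V(\varnothing)\rfloor$. Let $E$ be the event that a response is
returned at some $j\ge j_*$. Lemma~\ref{lem:certify}(b) gives
$\Pr(E)\ge1-H^{-3}$, and part (a) gives
\[
\Pr(E,\ \mathrm{output}=y)
\le\Gamma^{\lceil H/k\rceil}M(y)w(y)\sum_{j\ge j_*}e^{-j}
\le5\,\Gamma^{\lceil H/k\rceil}e^{F_\infty(q)H}\pi^\star(y).
\]
Here $k=\Theta(\sqrt H)$, $\log T_0=O(\sqrt H)$, and $\log\Gamma=O(\log H)$.
The learner thus makes $e^{qH+O(\sqrt H)}$ queries, and
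Lemma~\ref{lem:density} bounds its regret by
$F_\infty(q)H+O(\sqrt H\log H)$.

Finally, each next-token sample can be read off a rollout from a previously
generated prefix. The reward of a leaf comes with the rollout that produced its
last token. So this is a learner in the sense of Section~\ref{sec:setup}, and
Theorem~\ref{thm:general} follows.\qed

\section{Proofs for Section~\ref{sec:taxonomy}}
\label{app:taxonomy}

\begin{proof}[Proof of Theorem~\ref{thm:interfaces}]
A learner with $\mathsf{PathFull}$ and a known reward can run any one-round
algorithm, which gives the upper bound.

For the lower bound, let $Q=\lfloor e^{qH}\rfloor$. Take the random instance
used for $R=1$ in Theorem~\ref{thm:main} or Theorem~\ref{thm:general}, at
horizon $H-2$, and call its positive-probability responses \emph{bodies}. Its
generator is public. Its weight $w=\nu$ takes values in a finite set that does
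not depend on the permutations.

We move the unknown weight into the generator by appending two tokens. Assign
to each body an independent uniform pair of distinct passwords from a set of
$2QH$ new tokens. After a body $y$, the generator emits one of its two
passwords, each with probability $1/2$. It then emits a token that names the
value $w(y)$. At prefixes of probability zero, it emits a fixed token. The
reward is $\beta$ times the logarithm of the value named by the last token, and
is zero if that token names no value. This reward is the same in every
realization, so it can be made public. The two new token ratios equal one.
Hence the instance remains in the class, and the body marginal of its optimizer
is the original $\pi^\star$.

A strong one-round learner for the original instance can simulate the given
learner as follows. It samples $Q$ bodies, queries their weights in one batch,
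and draws their passwords itself. It uses these bodies to answer
$\mathsf{PathFull}$ queries. It can also answer exactly every score or
top-token query that involves one of these bodies, or only the public part of
the generator. A top-token query at a password position always returns $\bot$.
It answers all remaining queries as if the submitted password were invalid.

In the simulated run, the queries are independent of the passwords of
unsampled bodies. The probability that any query contains one of those
passwords after its body is at most $Q\cdot2/(2QH)=1/H$. Outside this event,
the simulation agrees with the true interaction. By
Theorem~\ref{thm:barrier}(b), with probability $1-O(1/H)$ the output has its
body in $\mathcal U$, unless it has probability zero under $M$. Adding the
responses of probability zero to this event does not change its mass under
$\pi^\star$. Theorem~\ref{thm:barrier}(c) and \eqref{eq:dpi} now give the same
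lower bound on the rate as for one round. That bound is tight by
Theorems~\ref{thm:main} and~\ref{thm:general}.

If only no-reset queries are allowed, the passwords can be omitted. Moreover,
$\nu$ takes at most $(H+1)^K$ values, so $O(\log H)$ tokens from $[K]$ suffice
to name one. The same simulation then works without enlarging the vocabulary.
\end{proof}

\end{document}
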